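\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\capp}[1]{\begin{center}\stepcounter{section}{\it Appendix \Alph{section}. #1}\end{center}}
\numberwithin{equation}{section}
\def\mR{\mathbb R}
\def\mT{\mathcal T}
\def\mH{\mathcal H}
\def\mF{\mathcal F}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tr{\mathrm{tr}}
\def\Rem{\mathrm{Rem}}
\def\HS{\mathrm{HS}}
\def\MSE{\mathrm{MSE}}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\begin{center}
{\bf\Large The Minimax Monte Carlo Error of the Bootstrap\\[2pt] for Smooth Black-Box Statistics\\[4pt] with Linear Fitting Cost}
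\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tuning a subsampling bootstrap makes the best use of one method. It does not reveal how much accuracy a computing budget can buy. We determine this limit for a black-box statistic that can be evaluated exactly on any weighted subset of $N$ records, at a cost equal to the subset size, with other arithmetic free. The target is $N$ times the ideal bootstrap variance. Suppose that the statistic has sufficiently many bounded derivatives in the weights, and that the budget $C$ lies between $N^j$ and $N^{j+1}$ for an integer $j\ge1$, with a margin at both ends. Then the minimax mean squared error over all procedures is asymptotically
\[
\frac{2\tau^4}{j!\,\{(j+1)!\}^2}\cdot\frac{N^{2-j}}{C^2},
\]
where $\tau$ bounds the root mean square of the influence function of order $j+1$. The error is thus proportional to $1/C$ rather than $1/\sqrt C$, and it drops abruptly as $C$ passes $N^2,N^3,\ldots$. Two rounds of fits attain the bound. No procedure that chooses its weights in advance attains the rate. For a fixed smooth estimating equation with independent data and finite moments of all orders, the trade-off disappears: a budget $O(N^{1+\delta})$, for any $\delta>0$, recovers almost all bootstrap replicates to any prescribed polynomial accuracy.
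\end{abstract}

\newpage
\csection{INTRODUCTION}

The bootstrap turns a program that computes an estimate into one that computes its standard error, and no formula has to be derived. Most of its theory, including its higher-order accuracy (Hall, 1992), concerns the \emph{ideal} bootstrap, which averages over all resamples. The traditional bootstrap (TB) approximates this average by $B$ fits on samples of the full size $N$. Its Monte Carlo error is of order $B^{-1/2}$, so that precision is expensive when $N$ is large.

Several methods fit small subsets instead. They include the $m$-out-of-$n$ bootstrap (Bickel et al., 1997), the bag of little bootstraps (BLB; Kleiner et al., 2014), and the subsampled double bootstrap (Sengupta et al., 2016). The last paper asked how their hyperparameters should be chosen under a time constraint. Ma and Wang (2020) and Ma et al. (2024) charged each fit in proportion to its size, derived the mean squared error (MSE) of each method, and minimized it under a budget. Their analysis identifies the best member of each family. It leaves open the best accuracy that \emph{any} method can reach at the same cost.

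Other work addresses different parts of this question. Control variates reduce the Monte Carlo error of the bootstrap (Davison et al., 1986; Efron, 1990; Hall, 1992, Appendix II), and Taylor expansions in the weights can replace refitting (Giordano et al., 2019). These use derivative formulas, automatic differentiation, or at least $N$ full fits, which cost $N^2$. He and Lam (2024) find optimal confidence intervals when the number of fits is fixed and their size is irrelevant. We know of no published lower bound for computing the ideal bootstrap under the cost model of Ma and Wang.

In this article we find the exact asymptotic minimax error in that model, for smooth statistics and polynomial budgets $C$ above $N$, outside windows around the integer powers of $N$. For illustration, let $C=BN$ with $B$ well between $1$ and $N$. The smallest worst-case root MSE for $N$ times the ideal bootstrap variance is then
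\begin{equation}\label{intro}
\frac{\tau^2}{B\sqrt{2N}}\,\{1+o(1)\},
\end{equation}
where $\tau$ bounds the curvature of the statistic. Attaining it requires one fit whose weights depend on earlier results. None of the resampling methods above makes such a fit, and without one the error cannot be of smaller order than $(BN)^{-1/2}$. We also show that every other bootstrap cumulant can be computed with a smaller order of error than the variance. Finally, we study the role of dimension. Formula \eqref{intro} is already exact for quadratic functions of means when the number of means is much larger than $B$. For a fixed smooth estimating equation, in contrast, $B=O(N^\delta)$ achieves any polynomial accuracy.

Section 2 sets up the cost model and describes the methods. Subsection 3.1 gives the minimax results, subsection 3.2 discusses hyperparameters, and subsection 3.3 treats dimension. Section 4 concludes. All proofs are in the Appendix.

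\csection{BOOTSTRAP METHODS}

\csubsection{The Ideal Bootstrap and Its Cost}

Fix the records $X_1,\ldots,X_N$ and write $[N]=\{1,\ldots,N\}$. Let $\Delta\subset\mR^N$ be the simplex of probability weights, with vertices $e_i$ and center $p=(1/N,\ldots,1/N)^\top$. A statistic is a function $T:\Delta\to\mR$, and the full-sample estimate is $T(p)$. Let $J_1,J_2,\ldots$ be independent and uniform on $[N]$, and put $Q_n=n^{-1}\sum_{a\le n}e_{J_a}$. The ideal bootstrap is the law of
\[
U=\sqrt N\{T(Q_N)-T(p)\}.
\]
Denote its $r$th cumulant by $\kappa_r$ and its variance by $V=\kappa_2$. The squared bootstrap standard error is $V/N$.

A \emph{fit} returns $T(w)$ for a chosen $w\in\Delta$ and costs the number of nonzero weights. A \emph{procedure with budget $C$} is a measurable randomized rule that makes fits of total cost at most $C$ and then returns an answer. Each fit may depend on the earlier results. The procedure is \emph{nonadaptive} if it chooses all weights before seeing any result. Other arithmetic is exact and free. The procedure knows $T$ only through its fits. Inspecting the records does not help in the worst case, because on distinct records every function of $w$ is a possible statistic.

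Put $u_i=e_i-p$. For $f:\Delta\to\mR$, let $|f|_k$ be the maximum of $|D^kf(w)[u_{i_1},\ldots,u_{i_k}]|$ over $w\in\Delta$ and $i\in[N]^k$. The influence function of order $k$ and its norm are
\[
h_k(i)=D^kT(p)[u_{i_1},\ldots,u_{i_k}],\qquad \|h_k\|^2=N^{-k}\sum_{i\in[N]^k}h_k(i)^2 .
\]
Each $h_k$ is symmetric. It is also \emph{degenerate}, meaning that its average over any one index is zero. We fix an integer $j\ge1$ and a number $\tau>0$, and use two conditions.
\begin{itemize}
\item[(C1)] (Smoothness) $T$ is $q$ times continuously differentiable, $|T|_k\le L$ for $1\le k\le q$, and $\|h_{j+1}\|\le\tau$. Denote this class by $\mT$.
\item[(C2)] (Budget) $L=L_N\ge\log N$ and $L^AN^j\le C\le N^{j+1}/L^A$.
\end{itemize}
Here $q$ and $A$ are sufficiently large constants. For results about $\kappa_r$ one may take any $q\ge11j\max(r,2)$ and $A\ge6j+2r+15$. If $L$ is a power of $\log N$, then (C2) allows $C=N^\gamma$ for every $\gamma\in(j,j+1)$. Condition (C1) covers $V$-statistics with bounded kernels. It also covers $T(w)=g(\sum_iw_iX_i)$ for bounded vectors $X_i$ of any dimension, when $g$ has bounded derivatives. In that case $\|h_2\|^2=\tr[\{\nabla^2g(\overline X)\wh\Sigma\}^2]$, where $\wh\Sigma$ is the sample covariance matrix.

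Under (C1) we adopt two conventions. First, $T(p)=0$, which costs one fit to arrange. Second, a derivative $D^kT(w)[v_1,\ldots,v_k]$ with $k<q$ costs $O(|S|)$ if $w$ and all $v_a$ are supported on $S$. Indeed, each $v_a$ is a multiple of $(w'-w)-(w''-w)$ for some $w',w''\in\Delta$ supported on $S$, so forward differences need $O(1)$ fits on $S$. The step can be made so small that its effect on our estimators is below any prescribed level, uniformly over $\mT$. We therefore treat these derivatives as exact. In particular, for $i\in[N]^d$ we can compute
\begin{equation}\label{Gi}
G_i(w)=D^dT(w)[e_{i_1}-w,\ldots,e_{i_d}-w]
\end{equation}
at a cost proportional to the support size of $w$. Note that $G_i(p)=h_d(i)$.

\csubsection{Multilevel Subsampling}

We remove the bias of small subsets by multilevel Monte Carlo (Giles, 2008), with the half-sample differences used by Blanchet and Glynn (2015). Let $G$ be a possibly random function on $\Delta$, independent of the subsamples at which it is evaluated. Given $n_0\ge1$, put $n_\ell=2^\ell n_0$ and $\ell_*=\lceil\log_2N\rceil$. Define
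\[
\Xi_\ell=G(Q_{n_\ell})-\tfrac12\{G(Q')+G(Q'')\}\quad(1\le\ell\le\ell_*),\qquad
\Xi_{\ell_*+1}=G(p)-G(Q_{n_{\ell_*}}),
\]
where $Q'$ and $Q''$ come from the two halves of the $n_\ell$ draws. A starting variable $\Xi_0$ is specified in each application. The \emph{multilevel estimate} divides its budget equally among $\ell=0,\ldots,\ell_*+1$. It averages as many independent copies of each $\Xi_\ell$ as that share is certain to pay for, and adds the averages. Its mean is
\begin{equation}\label{mlmean}
E\Xi_0+EG(p)-EG(Q_{n_0}).
\end{equation}

\csubsection{Reweighted Little Bootstraps}

Under (C2), the hardest part of $V$ to compute is the term $N^{1-j}\|h_j\|^2/j!$. For $j=1$ this is the infinitesimal jackknife variance. We now construct an estimator of $\|h_j\|^2$.

Let $H$ be the space of functions on $[N]^j$, with $\langle f,v\rangle=N^{-j}\sum_if(i)v(i)$. Let $\Pi$ be the orthogonal projection onto the symmetric degenerate functions. Its rank is $\{1+o(1)\}N^j/j!$. Let $\chi_i$ be $N^j$ times the indicator of $i$, so that $\langle\chi_i,v\rangle=v(i)$. Set
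\begin{equation}\label{hyper}
s=\lceil L^6\rceil,\qquad b=\lceil L\rceil,\qquad R=\lfloor(1-4/L)C/(bs)\rfloor .
\end{equation}
For a subsample $J=(J_1,\ldots,J_s)$, write $J_S=(J_a)_{a\in S}$ and
\[
Z(J)=s^j\binom sj^{-1}\sum_{S\subset[s],\,|S|=j}\Pi\chi_{J_S}.
\]
For $j=1$, $Z$ is a multiple of the centered inclusion counts. Its covariance with $T(Q_s)$ is familiar from the infinitesimal jackknife for bagging (Wager et al., 2014).

{\sc Step 1} (Pilot). For each $d\le j+1$ and each $i\in[N]^d$ with at most $j$ distinct entries, compute $\wt h_d(i)=G_i(Q_n)$ on a fresh subsample of size $n=s^{j+2}$. Form the control variate
\[
\wt c(J)=\sum_{d=1}^{j+1}\frac1{d!\,s^d}\sum_a\wt h_d(J_{a_1},\ldots,J_{a_d}),
\]
where $a$ ranges over the elements of $[s]^d$ with at most $j$ distinct entries.

{\sc Step 2} (Little fits). Draw $R$ fresh subsamples $J^{(t)}$, with weights $Q_s^{(t)}$, and compute
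\[
\wh g=E_J\{\wt c(J)Z(J)\}+R^{-1}\sum_{t=1}^R\{T(Q_s^{(t)})-\wt c(J^{(t)})\}Z(J^{(t)}).
\]
The first term needs no fits. Given the pilot, $\wh g$ has mean $g_s=E\{T(Q_s)Z(J)\}$.

{\sc Step 3} (Bias removal). For $i\in[N]^j$ and a fresh subsample $J$, define
\begin{align*}
F_i&=s^j\sum_{S\subset[j]}(-1)^{j-|S|}\,T\Big(Q_s+s^{-1}\sum_{a\in S}(e_{i_a}-e_{J_a})\Big),\\
G^\circ_i(w)&=D^jT(w)[e_{i_1}-e_{J_1},\ldots,e_{i_j}-e_{J_j}].
\end{align*}
Let $Q^\circ$ be the empirical weights of $J_{j+1},\ldots,J_s$. Compute the multilevel estimate with $G=G_i^\circ$, $n_0=s-j$, $\Xi_0=G_i^\circ(Q^\circ)-F_i$ and budget $C/(bL)$. For every copy of every $\Xi_\ell$, draw a new uniform $i$ and multiply that copy by $\chi_i$. Add the result to $\wh g$ and call the sum $\wh h$.

{\sc Step 4} (Reweighting). Repeat Steps 1--3 independently to obtain $\wh h^{(1)},\ldots,\wh h^{(b)}$, with average $\overline h$. Return
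\begin{equation}\label{RLB}
\wh t=2\langle h_j,\overline h\rangle-\frac1{b(b-1)}\sum_{a\ne a'}\langle\wh h^{(a)},\wh h^{(a')}\rangle .
\end{equation}

Although $h_j$ is unknown, the first term of \eqref{RLB} can be computed. It is a sum of $N^{j-1}$ derivatives at $p$, because the sum over $i_1$ can be absorbed into the first direction. For $j=1$ it needs a single fit, with the weights tilted slightly toward $\overline h$. This step cancels the part of the error that is linear in $\wh h-h_j$, in the manner of a one-step correction for a quadratic functional (Bickel and Ritov, 1988).

The other terms of $V$ are either computed exactly or estimated as in subsection 2.2; see Appendix C. We call the complete procedure \emph{reweighted little bootstraps} (RLB). It makes its fits in two rounds.

\csubsection{The Interpolated Bootstrap}

Our last method is intended for statistics of fixed dimension. Its hyperparameters are a subset size $s$, a step $\lambda$, a degree $k$ and a number of subsets $K$. Draw independent copies $Q^1,\ldots,Q^K$ of $Q_s$ and compute
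\[
y^a_i=\lambda^{-1}\big\{T\big((1-\lambda)Q^a+\lambda e_i\big)-T(Q^a)\big\},\qquad i\in[N],\ a\in[K].
\]
Center each vector $y^a\in\mR^N$. Let the columns of $\Omega$ be an orthonormal basis for the span of the centered vectors. Next, evaluate $T(p+\Omega t/N)$ at every $t$ whose coordinates lie in $\{0,1/(kK),\ldots,k/(kK)\}$. These weights belong to $\Delta$ because $|t|\le1$. Let $\pi$ be the interpolating polynomial of degree at most $k$ in each coordinate. The \emph{interpolated bootstrap} (IB) replaces $T$ by
\[
\wh T(w)=\pi\{N\Omega^\top(w-p)\}.
\]
Recovering a subspace from gradients is a known way to learn ridge functions (Fornasier et al., 2012). Here the gradients are taken at sparse weights, where each costs $O(Ns)$ instead of $O(N^2)$. We do not require them to be well conditioned.

\csection{THEORETICAL PROPERTIES}

\csubsection{The Minimax Monte Carlo Error}

Define $\MSE^*(C)=\inf\sup_{T\in\mT}E(\wh V-V)^2$, where the infimum is over all procedures with budget $C$. Define $\MSE^{\rm non}(C)$ in the same way for nonadaptive procedures. Limits are taken as $N\to\infty$.

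\begin{theorem}\label{main}
Under (C1) and (C2),
\begin{equation}\label{formula}
\MSE^*(C)=\frac{2\tau^4}{j!\,\{(j+1)!\}^2}\cdot\frac{N^{2-j}}{C^2}\,\{1+o(1)\}.
\end{equation}
The RLB estimator attains this value. The lower bound holds even if $T$ is known to be a polynomial of degree at most $j+1$.
\end{theorem}

By Theorem \ref{main}, doubling the budget within a range halves the root MSE. Neither further smoothness nor further rounds of adaptation improve the constant. Comparing \eqref{formula} for $j$ and $j+1$ shows that the root MSE falls by an additional factor $\sqrt N$, up to powers of $L$, as $C$ crosses $N^{j+1}$. This is the budget at which all entries of $h_j$ can be computed exactly. The next theorem shows that the second round is needed.

\begin{theorem}\label{non}
Under (C1) and (C2),
\[
\frac{2\tau^2}{j!\,(j+1)!}\cdot\frac{N^{2-2j}}C\,\{1+o(1)\}\ \le\ \MSE^{\rm non}(C)\ =\ O\Big(L^7\,\frac{N^{2-2j}}C\Big).
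\]
\end{theorem}

Thus a nonadaptive procedure loses a factor of order at least $C/N^j$ in MSE. This applies to the TB and to the three subsampling methods of Section 1, with any hyperparameters fixed in advance. It also applies to balanced and antithetic resampling, and to any extrapolation or regression applied to the resulting fits. We next consider the bootstrap bias and the higher cumulants.

\begin{theorem}\label{cum}
Fix $r\ne2$. Under (C1) and (C2), a two-round procedure with budget $C$ satisfies $\sup_{T\in\mT}E(\wh\kappa_r-\kappa_r)^2=o(N^{2-j}/C^2)$.
\end{theorem}

The variance is therefore the most expensive of the cumulants that enter an Edgeworth or Cornish--Fisher approximation of any fixed order.

\csubsection{Hyperparameter Selection}

Let $j=1$ and $B=C/N$. Ma and Wang (2020) study BLB with $R'$ subsets of size $n$ and $B'$ resamples per subset. For the sample mean, their Theorem 3 gives a relative MSE that includes the terms $2/(R'B')+1/n^2$. Since $nR'B'\le C$, their sum is at least $2n/C+1/n^2\ge3C^{-2/3}$. The table compares the resulting orders of the Monte Carlo MSE, with powers of $L$ omitted. Its first two rows refer to the sample mean, and its last two to the whole class $\mT$.
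\begin{center}
\begin{tabular}{l|cc}
\hline\hline
Method & Budget $C$ & $C=N^{3/2}$\\ \hline
TB & $N/C$ & $N^{-1/2}$\\
BLB, optimally tuned & $C^{-2/3}$ & $N^{-1}$\\
Best nonadaptive procedure & $1/C$ & $N^{-3/2}$\\
Best procedure (RLB) & $N/C^2$ & $N^{-2}$\\ \hline
\end{tabular}
\end{center}

The choice \eqref{hyper} is asymptotically minimax and does not involve $\tau$. Its subset size does not grow with the budget, because Step 3 removes the bias that forces BLB to use larger subsets. Almost the whole budget goes to the little fits of Step 2. Within the range (C2), the budget that is necessary and sufficient for a worst-case root MSE of $\varepsilon$ is
\[
C^*=\frac{\tau^2\sqrt N}{\sqrt2\,\varepsilon}\,\{1+o(1)\}.
\]
For example, the ideal bootstrap variance and the infinitesimal jackknife typically differ at order $1/N$. Reaching that accuracy costs order $N^{3/2}$, whereas the TB needs order $N^3$.

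\csubsection{Statistics of a Given Dimension}

One may ask whether Theorem \ref{main} is driven by statistics of enormous dimension. For $j=1$, it is enough that the dimension be large compared with $B$.

\begin{theorem}\label{dim}
Let $j=1$ and assume (C1) and (C2). Let $\rho\le N$ be an integer with $\rho/B\to\infty$. Then \eqref{formula} remains true when $\mT$ is restricted to quadratic polynomials in $2\rho$ unknown weighted means, that is, in $2\rho$ linear functions of $w$.
\end{theorem}

For a fixed model the answer is different. We now let the data be random, and replace (C1) and (C2) by the following condition.
\begin{itemize}
\item[(C3)] The $X_i$ are independent with a fixed common law. A fixed function $\psi(x,\theta)\in\mR^d$ and a fixed real function $\phi(\theta)$ are infinitely differentiable in $\theta$ on a ball $\Theta\subset\mR^d$ centered at $\theta_0$. For each multi-index $\alpha$, $\sup_\Theta|\partial_\theta^\alpha\psi(X_1,\theta)|$ has finite moments of all orders. Moreover, $E\psi(X_1,\theta_0)=0$ and $E\partial_\theta\psi(X_1,\theta_0)$ is nonsingular. Finally, $T(w)=\phi\{\theta(w)\}$ whenever $\sum_iw_i\psi(X_i,\theta)=0$ has a unique root $\theta(w)$ nearest to $\theta_0$, which is interior to $\Theta$ and has a nonsingular Jacobian. Otherwise $T(w)$ is arbitrary.
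\end{itemize}
The requirement on the root is automatic for the minimizer of a convex loss, and for $\psi(x,\theta)=f(x)-\theta$. Subject to the moment and nonsingularity assumptions, (C3) therefore covers least squares, logistic regression and the sample correlation coefficient. Write $P^*$ for probability over a new bootstrap sample $Q_N$.

\begin{theorem}\label{par}
Assume (C3), and fix $\delta\in(0,1/2)$ and $M>0$. There are hyperparameters, depending only on $(N,d,\delta,M)$, for which the IB costs $O(N^{1+\delta})$ and
\[
P^*\big\{|\wh T(Q_N)-T(Q_N)|>N^{-M}\big\}\le N^{-M}
\]
with probability tending to one over the data and the subsets.
\end{theorem}

In particular, the law of $\wh T(Q_N)$ is within $N^{-M}$ of that of $T(Q_N)$ in the Prokhorov metric. Only a bounded number of the fits are of full size, and the procedure knows neither $\psi$ nor $\phi$.

\csection{CONCLUDING REMARKS}

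We have determined, with its constant, the best worst-case accuracy with which a budget satisfying (C2) can reproduce the ideal bootstrap variance of a smooth black-box statistic. Small fits estimate the influence function, and a reweighted fit corrects the resulting estimate. For a fixed smooth estimating equation, the same combination makes the error smaller than any prescribed power of $N$.

These results concern Monte Carlo error. They do not reduce the sampling error of the ideal bootstrap itself. They are asymptotic, the margins in (C2) and the constants in Theorem \ref{par} are large, and we report no numerical study. Both methods need precise arithmetic and some fits on the whole dataset. The lower bounds do not apply when the program can be differentiated internally. Nonsmooth statistics, and the exact behavior near $C=N^j$, are not covered.

\newpage
\begin{center}{\bf\large APPENDIX}\end{center}
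\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

Constants in $\lesssim$ and $O(\cdot)$ depend only on fixed quantities such as $j,r,q$ and $\tau$. We write $\|Y\|_r=(E|Y|^r)^{1/r}$ and use $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. Note that (C2) implies $L^A\le\sqrt N$. Since $w-w'=\sum_i(w_i-w_i')u_i$, any $k$th derivative of $f$ along differences of points of $\Delta$ is at most $2^k|f|_k$ in absolute value.

\capp{Two Lemmas on Subsamples}

Expansions of the following kind appear in Chassagneux et al. (2022). We include a proof.

\begin{lemma}\label{rem}
Fix $k\ge1$ and an even $r$. Suppose that $|f|_d\le M$ for $1\le d\le kr+1$. Let $\Rem_kf$ be $f$ minus its Taylor polynomial of degree $k-1$ at $p$. Then $\|\Rem_kf(Q_n)\|_r\lesssim Mn^{-k/2}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Put $W_a=p+n^{-1}\sum_{t\le a}u_{J_t}\in\Delta$ for $0\le a\le n$. We claim that
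\begin{equation}\label{claim}
\max_a|Eg(W_a)|\lesssim n^{-d/2}
\end{equation}
whenever $|g|_l\le1$ for $0\le l\le d+1$ and all derivatives of $g$ of order below $d$ vanish at $p$. This is clear for $d=0$.

For $d\ge1$ we have $g(W_0)=0$. Expand $g(W_a)-g(W_{a-1})$ about $W_{a-1}$ to order $d$. The linear term has mean zero, and the remainder is $O(n^{-d-1})$. For the term of order $l\in[2,d]$, condition on $J_a=i$ and apply the induction hypothesis, with $d-l$ in place of $d$, to $D^lg(\cdot)[u_i,\ldots,u_i]$. The mean of this term is $O(n^{-l-(d-l)/2})=O(n^{-1-d/2})$. Summing over $a$ proves \eqref{claim}.

Finally, $|\Rem_kf|_l\lesssim M$ for $0\le l\le kr+1$. Apply \eqref{claim} with $d=kr$ to a constant multiple of $(\Rem_kf/M)^r$.
\end{proof}

\begin{lemma}\label{ml}
In subsection 2.2, suppose that $|G|_k\lesssim M$ for $0\le k\le5$, and that the cost of $G(w)$ is at most a constant times the support size of $w$. Suppose that $n_0\le N$, that $\Xi_0$ costs $O(n_0)$, and that $E\Xi_0^2\lesssim M^2/n_0^2$. If the budget is $C_0\ge N\log^2N$ and $m_\ell$ copies of $\Xi_\ell$ are used, then
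\[
\sum_\ell\frac{E\Xi_\ell^2}{m_\ell}\lesssim\frac{M^2\log^2N}{n_0C_0}.
\]
\end{lemma}

\begin{proof}
One copy of $\Xi_\ell$ costs at most $c_\ell\asymp\min(n_\ell,N)$, so $m_\ell\gtrsim C_0/(c_\ell\log N)$. For $1\le\ell\le\ell_*$, the affine part of $G$ cancels in $\Xi_\ell$. Lemma \ref{rem} with $k=2$ then gives $E\Xi_\ell^2\lesssim M^2/n_\ell^2$. With $k=1$ it gives $E\Xi_{\ell_*+1}^2\lesssim M^2/(Nn_0)$. Hence $c_\ell E\Xi_\ell^2\lesssim M^2/n_0$ for each of the $O(\log N)$ values of $\ell$.
\end{proof}

\capp{The Error of the Reweighting Step}

\begin{lemma}\label{lead}
Under (C1) and (C2), uniformly over $\mT$,
\[
E(\wh t-\|h_j\|^2)^2\le\frac{2\tau^4N^j}{j!\,(j+1)^2C^2}\,\{1+o(1)\}.
\]
\end{lemma}

\begin{proof}
{\it Part 1: the bias correction.} By symmetry, $g_s$ is $s^j\Pi$ applied to the function $i\mapsto E\{T(Q_s)\mid J_{[j]}=i\}$. On symmetric functions, $\Pi$ centers each coordinate. Inclusion--exclusion therefore gives $g_s(i)=EF_i$. Moreover,
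\[
F_i=\int_{[0,1]^j}G_i^\circ\Big(Q_s+s^{-1}\sum_{a\le j}t_a(e_{i_a}-e_{J_a})\Big)\,dt .
\]
The argument of $G^\circ_i$ is within $\ell_1$ distance $2j/s$ of $Q^\circ$, so $|\Xi_0|\lesssim L/s$. The function $G_i^\circ$ is independent of $Q^\circ$, and $EG_i^\circ(p)=h_j(i)$ by multilinearity. By \eqref{mlmean}, the correction in Step 3 has mean $h_j-g_s$. Thus $E\wh h=h_j$. For later use, these facts and Lemma \ref{rem} also show that, for every $s\ge2j$,
\begin{equation}\label{gh}
\max_i|g_s(i)-h_j(i)|\lesssim s^{-1/2}\max_{1\le k\le q}|T|_k .
\end{equation}

For $v\in H$ and a uniform $i$, we have $\var\langle\Xi_\ell\chi_i,v\rangle\le\|v\|^2\max_iE(\Xi_\ell^2\mid i)$. The bounds in the proof of Lemma \ref{ml} hold uniformly in $i$, with $M=L$. So the covariance of the correction has operator norm $O\{bL^5/(sC)\}=O\{b/(LC)\}$. Its Hilbert--Schmidt norm is therefore $o(bN^{j/2}/C)$.

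{\it Part 2: the residual.} Put $Y=T(Q_s)-\wt c(J)$. Define $c$ like $\wt c$, with $h_d$ in place of $\wt h_d$. Taylor expansion gives
\[
Y=W+\Rem_{j+2}T(Q_s)+(c-\wt c),\qquad W=s^{-j-1}\sum_{|S|=j+1}h_{j+1}(J_S).
\]
Apply Lemma \ref{rem} to $T$ and to each $G_i$. By Minkowski's inequality, the last two terms have $L_4$ norm $O(Ls^{-(j+2)/2})$. By degeneracy, $EW^2\le\tau^2/\{(j+1)!\,s^{j+1}\}$. A term in the expansion of $EW^4$ vanishes unless each position in it occurs at least twice. There are $O(s^{2j+2})$ such terms, so $\|W\|_4\lesssim Ls^{-(j+1)/2}$. Since $L^2/s\to0$,
\begin{equation}\label{Y}
EY^2\le\frac{\tau^2+o(1)}{(j+1)!\,s^{j+1}},\qquad\|Y\|_4^2\lesssim L^2s^{-j-1}.
\end{equation}

{\it Part 3: the covariance.} Let $y(J)=E(Y^2\mid J)$, which is symmetric in $J$, and put $y_0=y-Ey$. The conditional mean of $\wh g$ does not depend on the pilot. Hence
\[
0\preceq R\,\cov(\wh g)\preceq E(y\,Z\otimes Z)=\alpha(EY^2)\Pi+E(y_0\,Z\otimes Z),\qquad\alpha=s^{2j}\Big/\binom sj .
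\]
Here we used $E(Z\otimes Z)=\alpha\Pi$, which follows from degeneracy. For $j$-subsets $S,S'$ of $[s]$, the identity $\langle\chi_i,\chi_{i'}\rangle=N^jI(i=i')$ gives
\[
\|E(y_0\,\chi_{J_S}\otimes\chi_{J_{S'}})\|_\HS^2=N^{2j-|S\cup S'|}\,E\{E(y_0\mid J_{S\cup S'})^2\}.
\]
If $S\ne S'$, this is at most $N^{j-1}EY^4$. If $S=S'$, it is at most $N^jEY^4/\lfloor s/j\rfloor$, by symmetry and Bessel's inequality for $\lfloor s/j\rfloor$ disjoint subsets. Summing the norms and using \eqref{Y}, we obtain
\[
\|E(y_0\,Z\otimes Z)\|_\HS\lesssim\alpha s^{-j-1}N^{j/2}L^2(s^{-1/2}+s^jN^{-1/2})=o(\alpha s^{-j-1}N^{j/2}).
\]
The Hilbert--Schmidt norm is monotone on positive semidefinite operators. Also $\alpha\sim j!\,s^j$ and $Rs\sim C/b$. Adding the independent correction from Part 1 gives
\begin{equation}\label{HS}
\|\cov(\wh h)\|_\HS\le\frac{b\tau^2}{(j+1)C}\Big(\frac{N^j}{j!}\Big)^{1/2}\{1+o(1)\}.
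\end{equation}

{\it Part 4: reweighting.} The errors $\epsilon_a=\wh h^{(a)}-h_j$ are independent and centered. Substituting in \eqref{RLB} gives
\[
\wh t-\|h_j\|^2=-\frac1{b(b-1)}\sum_{a\ne a'}\langle\epsilon_a,\epsilon_{a'}\rangle .
\]
Its mean square is $2\|\cov(\wh h)\|_\HS^2/\{b(b-1)\}$. The lemma follows from \eqref{HS} and $b\to\infty$.
\end{proof}

\capp{The Upper Bounds in Theorems 1--4}

We use the standard partition expansion of cumulants (McCullagh, 1987). A \emph{diagram} $\Gamma$ has $r$ labeled vertices, and vertex $v$ has $d_v\ge1$ labeled legs. The legs are partitioned into $m$ blocks, each of size at least two. The incidence graph of vertices and blocks is required to be connected. Give each block an independent uniform index in $[N]$, and let $I_v$ list the indices on the legs of $v$. Define
\[
t_\Gamma=E\prod_vh_{d_v}(I_v),\qquad\omega=\sum_vd_v-m-\frac r2,\qquad x_\Gamma=N^{-\omega}t_\Gamma .
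\]
Then $|t_\Gamma|\le L^r$, and
\begin{equation}\label{omega}
2\omega=\sum_v(d_v-1)+\sum_{{\rm blocks}\ \beta}(|\beta|-2)
\end{equation}
is a nonnegative integer. Call $\Gamma$ \emph{critical} if it has two vertices with $j$ legs each, and every block consists of one leg from each vertex. There are $j!$ critical diagrams. Each has $t_\Gamma=\|h_j\|^2$ and $\omega=j-1$.

\begin{lemma}\label{expand}
Under (C1),
\begin{equation}\label{kappa}
\kappa_r=\sum_\Gamma\frac{N(N-1)\cdots(N-m+1)}{N^m\prod_vd_v!}\,x_\Gamma+N^{-1}P(x)+O(L^rN^{-2j}).
\end{equation}
The sum is over diagrams with $r$ vertices and all $d_v\le4j$. The polynomial $P$ is known and has bounded coefficients. Each of its monomials is a product of variables $x_\Gamma$ with $r$ vertices in total and all $d_v\le4j$.
\end{lemma}

\begin{proof}
Let $\wt U=\sqrt N\sum_{d=1}^{4j}(d!\,N^d)^{-1}\sum_{a\in[N]^d}h_d(J_{a_1},\ldots,J_{a_d})$. Lemma \ref{rem} gives $\|U\|_{2r}\lesssim L$ and $\|U-\wt U\|_{2r}\lesssim LN^{-2j}$. Their $r$th cumulants therefore differ by $O(L^rN^{-2j})$.

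Expand the cumulant of $\wt U$ by multilinearity, and partition the legs according to equal positions $a$. A partition with $m$ blocks occurs $N(N-1)\cdots(N-m+1)$ times. Its joint cumulant vanishes by degeneracy if some block is a singleton, and by independence if it is disconnected. Otherwise the joint cumulant equals $t_\Gamma$ plus a linear combination of products of moments over nontrivial partitions of the vertices. Each such partition splits at least one block. The corresponding product is thus either zero or a product of values $t_{\Gamma'}$ whose exponents $\omega$ add up to at most $\omega(\Gamma)-1$. These terms form $N^{-1}P(x)$.
\end{proof}

\begin{lemma}\label{exact}
If $\Gamma$ is not critical and $\omega\le j-1$, then $t_\Gamma$ can be computed in two rounds at cost $O(N^j)$.
\end{lemma}

\begin{proof}
For $j=1$, \eqref{omega} shows that there is no such diagram. Let $j\ge2$. In the first round compute all entries of $h_1,\ldots,h_{j-1}$, at cost $O(N^j)$. It suffices to finish with $O(N^{j-1})$ derivatives at $p$. Call a vertex large if $d_v\ge j$. By \eqref{omega} there are at most two large vertices. If there are none, $t_\Gamma$ is already known.

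Suppose that there are two. By \eqref{omega}, both have exactly $j$ legs, all other vertices have one leg, and all blocks are pairs. Since $\Gamma$ is not critical, the large vertices share $k\le j-1$ blocks. If one of them has $l$ blocks within its own legs, then $k+2l\le j$, and hence $k+l\le j-1$. Each remaining leg is paired with a vertex that has one leg. Averaging over its index amounts to using the known direction $N^{-1}\sum_ih_1(i)u_i$. Thus $N^{k+l}\le N^{j-1}$ derivatives suffice for each large vertex.

Suppose that $v$ is the only large vertex. Delete $v$ from the incidence graph. Let component $c$ of the remainder have $m_c$ blocks, which contain $a_c\ge1$ legs of $v$. Let $o_c$ be the contribution of its vertices and blocks to \eqref{omega}. If it has $r_c$ vertices, then by connectedness they have at least $r_c+m_c-1$ legs. Hence $o_c\ge m_c-1$.

Now $t_\Gamma$ is the contraction of $h_{d_v}$ with a tensor product of known arrays, one of order $a_c$ for each component. That array is a sum of at most $N^{\rho_c}$ arrays of rank one, where $\rho_c=\min(m_c,a_c-1)$. To see this, fix either all its block indices or all but one of its arguments. We have
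\[
2\sum_c\rho_c\le\sum_c(m_c+a_c-1)\le\sum_co_c+d_v=2\omega+1\le2j-1 .
\]
Thus $\sum_c\rho_c\le j-1$. Each contraction with an array of rank one is a single derivative at $p$.
\end{proof}

{\it Proof of Theorem \ref{cum} and of the upper bounds in Theorems \ref{main} and \ref{dim}.} Put $\varepsilon_N=N^{1-j/2}/C$. We estimate the finitely many values $t_\Gamma$ in \eqref{kappa} as follows. For a critical diagram, use $\wh t$. For any other diagram with $\omega\le j-1$, use Lemma \ref{exact}. For $\omega\ge j-1/2$, use the multilevel estimate with
\[
G(w)=\prod_vG_{I_v}(w),\qquad n_0=1,\qquad\Xi_0=G(Q_1),
\]
where $G_i$ is given by \eqref{Gi}. These last estimates share a budget $C/L$ equally. They are unbiased by \eqref{mlmean}, and Lemma \ref{ml} gives
\begin{equation}\label{mc}
E(\wh x_\Gamma-x_\Gamma)^2\lesssim L^{2r+3}N^{-2\omega}/C .
\end{equation}
For $\omega\ge j-1/2$ the right side is at most $L^{2r+3}(C/N^{j+1})\varepsilon_N^2=o(\varepsilon_N^2)$.

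Truncate each estimate to the known range of $t_\Gamma$, which cannot increase its error, and substitute in \eqref{kappa}. On these ranges $N^{-1}P$ has Lipschitz constant $O(L^r/N)=o(1)$. Every $\wh x_\Gamma$ has $L_2$ error $O(\varepsilon_N)$, so this term contributes $o(\varepsilon_N)$. The remainder in \eqref{kappa} is also $o(\varepsilon_N)$, since $\varepsilon_N\ge L^AN^{-3j/2}$. The total cost is at most
\[
bRs+2C/L+O(bs^{j+2}N^j)\le C-2C/L+O(L^{6j+13}N^j)\le C
\]
for large $N$. Only Step 4 and the second round of Lemma \ref{exact} choose weights from earlier results.

For $r\ne2$, the sum in \eqref{kappa} contains no critical diagram, and Theorem \ref{cum} follows. For $r=2$, the critical diagrams contribute $\{1+O(1/N)\}N^{1-j}\|h_j\|^2/j!$. Lemma \ref{lead} then gives the upper bound in \eqref{formula}, on $\mT$ and on each of its subclasses. \hfill$\Box$

{\it Proof of the upper bound in Theorem \ref{non}.} Use the multilevel estimate whenever $\omega\ge j-1$. By \eqref{mc}, its MSE is $O(L^7N^{2-2j}/C)$. Every other diagram needed has $\omega\le j-3/2$ and at most two vertices. Since $\sum_vd_v\ge2m$, it satisfies $m\le\omega+1$, and hence $m\le j-1$. Direct summation over its indices is nonadaptive and costs $O(N^j)$. Substitute in \eqref{kappa} as before. \hfill$\Box$

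\capp{The Lower Bounds in Theorems 1, 2 and 4}

We bound the Bayes risk under a Gaussian prior, as is usual in information-based complexity (Traub et al., 1988). The prior is chosen so that a fit of size $n$ is no more informative than $n$ noisy linear measurements of a hidden vector. The problem then becomes one of adaptive sensing; compare Arias-Castro et al. (2013).

{\it Step 1: the prior.} Let $\mathcal E$ be the Euclidean space indexed by the $j$-subsets of $[N]$, with norm $|\cdot|$. Put $w^{(j)}=(\prod_{i\in S}w_i)_S\in\mathcal E$. Identify $v\in\mathcal E$ with a symmetric function on $[N]^j$ that vanishes when two indices coincide, so that $\|v\|^2=j!N^{-j}|v|^2$. The degenerate elements form a subspace $\mH$ of codimension at most $\binom N{j-1}$. Its dimension is $\nu\sim N^j/j!$.

Fix $\eta>0$ with $(j+1)\eta^2<\tau^2$. Let $a$ be standard Gaussian on $\mH$, and let $\xi_1,\ldots,\xi_N$ be standard Gaussian on $\mathcal E$, all independent. On $\Delta$, define
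\begin{equation}\label{prior}
T(w)=\sum_kw_k(a+\eta\xi_k)^\top w^{(j)}=a^\top w^{(j)}+T^\xi(w),\qquad T^\xi(w)=\eta\sum_kw_k\,\xi_k^\top w^{(j)}.
\end{equation}

Each $|T|_k$ is at most a constant times the largest absolute coordinate of $(a,\xi)$. Thus the derivative bounds in (C1) fail with probability at most $\exp(-c\log^2N)$, for some $c>0$ and all large $N$. The array $h_{j+1}$ is an orthogonal projection of the array of ordinary partial derivatives of $T^\xi$ of order $j+1$. An entry of the latter has variance $(j+1)\eta^2$ at distinct indices, and $O(1)$ otherwise. Its root mean square is an $O(N^{-1/2})$-Lipschitz function of $\xi$. By Gaussian concentration, $\|h_{j+1}\|\le\tau$ except with probability $e^{-cN}$.

Hence $P(T\notin\mT)$ decays faster than any power of $N$. On $\mT$ we have $0\le V\le NL^2$, so we may assume that $\wh V$ lies in this interval. The prior moments of $V$ grow at most polynomially in $N$. By the Cauchy--Schwarz inequality, the event $T\notin\mT$ makes a negligible contribution to the Bayes risk. It is therefore enough to bound the Bayes risk under \eqref{prior}.

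{\it Step 2: the information in a fit.} When the procedure asks for $T(w)$, reveal $(a+\eta\xi_k)^\top w^{(j)}$ for every $k$ with $w_k>0$. These numbers determine $T(w)$, and at most $C$ numbers are revealed in all. Let $\mF$ be generated by them and by the procedure's random seed.

Each revealed number is a linear functional of $(a,\xi)$, and the choice of functional is determined by the past. By induction, the law of $(a,\xi)$ given $\mF$ is the Gaussian law that would result if the realized functionals had been fixed in advance. Let $P_k$ project onto the span of the vectors $w^{(j)}$ used with index $k$. Then the observations are equivalent to $P_k(a+\eta\xi_k)$ for $k\in[N]$, and $\sum_k\tr P_k\le C$. The posterior precision of $a$ is the compression of $I+\eta^{-2}\sum_kP_k$ to $\mH$, whose trace is at most $\nu+C/\eta^2$. By the inequality between arithmetic and harmonic means,
\begin{equation}\label{posta}
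\tr\,\cov(a\mid\mF)\ge\frac{\nu^2}{\nu+C/\eta^2}=\frac{\eta^2\nu^2}C\{1+o(1)\}.
\end{equation}

{\it Step 3: passing to the bootstrap statistic.} Regard $U$ minus its bootstrap mean as an element $\overline U$ of the space $L_2$ of functions of $(J_1,\ldots,J_N)$. It is linear in $(a,\xi)$, and its squared norm is $V$. For $v\in\mH$, put
\[
U_v=\sqrt N\,v^\top Q_N^{(j)}=N^{1/2-j}\sum_{S\subset[N],\,|S|=j}v(J_S).
\]
By degeneracy, $U_v$ is centered and has squared norm $\gamma|v|^2$, where $\gamma=j!\binom NjN^{1-3j}\sim N^{1-2j}$. Let $\Lambda$ be the projection onto $\{U_v:v\in\mH\}$, and write $\Lambda\overline U=U_{a+\zeta}$.

Let $g^\xi_N$ and $h^\xi_j$ be the kernels of $T^\xi$, with $s=N$. The inner product of $\sqrt NT^\xi(Q_N)$ with $U_v$ is $N^{1-2j}\binom Nj\langle g^\xi_N,v\rangle$. Hence $\zeta$ is the projection of $g_N^\xi$ onto $\mH$. An ordinary partial derivative of $T^\xi$ of order $j$ at $p$ involves $O(N)$ independent coordinates of $\xi$, each with coefficient $O(1/N)$. Therefore $E\|h^\xi_j\|^2\lesssim1/N$. By \eqref{gh} and (C2),
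\begin{equation}\label{zeta}
E|\zeta|^2\lesssim N^j\big(E\|h^\xi_j\|^2+N^{-1}\log N\big)=o(\nu^2/C).
\end{equation}
Let $\mu$ and $\Sigma$ be the posterior mean and covariance of $\overline U$. Then $\tr(\Lambda\Sigma)=\gamma\,\tr\,\cov(a+\zeta\mid\mF)$. By \eqref{posta}, \eqref{zeta} and the triangle inequality,
\begin{equation}\label{trace}
E\,\tr(\Lambda\Sigma)\ge\frac{\gamma\eta^2\nu^2}C\{1+o(1)\}.
\end{equation}
Since $V$ is the squared norm of a conditionally Gaussian vector, the Bayes risk is at least
\begin{equation}\label{risk}
E\,\var(V\mid\mF)=2E\,\tr(\Sigma^2)+4E\langle\mu,\Sigma\mu\rangle .
\end{equation}

{\it Step 4: Theorem \ref{main}.} The projection $\Lambda$ has rank $\nu$, so $\tr(\Sigma^2)\ge\{\tr(\Lambda\Sigma)\}^2/\nu$. By Jensen's inequality and \eqref{trace}, the risk \eqref{risk} is at least
\[
\frac{2\gamma^2\eta^4\nu^3}{C^2}\{1+o(1)\}=\frac{2\eta^4N^{2-j}}{(j!)^3C^2}\{1+o(1)\}.
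\]
Letting $\eta^2\uparrow\tau^2/(j+1)$ completes the proof.

{\it Step 5: Theorem \ref{non}.} For a nonadaptive procedure, condition on the seed. Then $\Sigma$ is not random, and $\mu$ has mean zero and covariance $\Sigma_0-\Sigma$, where $\Sigma_0$ is the prior covariance of $\overline U$. Thus \eqref{risk} equals $4\tr(\Sigma_0\Sigma)-2\tr(\Sigma^2)$. This is at least $2\tr(\Sigma_0\Sigma)$, because $\Sigma\preceq\Sigma_0$. The independent summand $U_a$ of $\overline U$ has covariance $\gamma\Lambda$, so $\Sigma_0\succeq\gamma\Lambda$. By \eqref{trace}, the risk is at least $\{2+o(1)\}\gamma^2\eta^2\nu^2/C$. Again let $\eta^2\uparrow\tau^2/(j+1)$.

{\it Step 6: Theorem \ref{dim}.} Split $[N]$ into $\rho$ groups whose sizes differ by at most one, and let $c(k)$ be the group of $k$. In \eqref{prior} with $j=1$, replace $\xi_k$ by $\xi_{c(k)}$. Then $T$ is a quadratic polynomial in the $\rho$ group weights and the $\rho$ means $(a+\eta\xi_c)^\top w$.

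The second partial derivatives of $T^\xi$ are $\eta(\xi_{c(k),i}+\xi_{c(i),k})$, so Step 1 still applies. In Step 2, reveal one number for each group that meets the support of $w$. Then \eqref{posta} is unchanged. The $i$th first partial derivative of $T^\xi$ at $p$ is $\eta N^{-1}\sum_k(\xi_{c(k),i}+\xi_{c(i),k})$, which has variance $O(1/\rho)$. So \eqref{zeta} becomes $E|\zeta|^2\lesssim N/\rho+\log N$. This is $o(N^2/C)$, by (C2) and $\rho/B\to\infty$. The rest of Steps 3 and 4 is unchanged. \hfill$\Box$

\capp{Proof of Theorem 5}

Take $s=\lfloor N^\delta\rfloor$, $\lambda=N^{-M-1}$ and $k=\lceil(4M+6)/\delta\rceil$. Put $\rho_0=d\binom{d+k}k$. Let $K$ be the dimension of the space of polynomials of degree below $k$ in $\rho_0$ variables. The cost is at most $K(N+1)(s+1)+(k+1)^KN=O(N^{1+\delta})$. Below, $O^*(a_N)$ denotes a quantity that, for every fixed $c>0$, is at most $N^ca_N$ in norm with probability tending to one.

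{\it Step 1: reduction to finitely many means.} The derivatives $\partial^\alpha_\theta\psi(X_i,\theta_0)$ with $|\alpha|\le k$ are almost surely affine functions of a vector $x_i=x(X_i)$ with mean zero, identity covariance and dimension at most $\rho_0$. Put $z(w)=\sum_iw_ix_i$ for $w\in\mR^N$. By the moment assumption, $\max_i|x_i|=O^*(1)$. The same bound holds for the derivatives of $\psi(X_i,\cdot)$ of order $k+1$, uniformly over $i$ and $\Theta$.

Replace $\psi$ by its Taylor polynomial of degree $k$ at $\theta_0$. The estimating equation then becomes a fixed polynomial equation in $(z(w),\theta)$. By the implicit function theorem it has a smooth root $\theta_k(z)$ near $z=0$, with $\theta_k(0)=\theta_0$.

Consider $w\in\Delta$ with $|z(w)|\le s^{-1/2}\log N$, and the ball $|\theta-\theta_0|\le s^{-1/2}\log^2N$. On this ball the original equation differs from the truncated one by $O^*(s^{-(k+1)/2})$. Its Jacobian is within $O^*(s^{-1/2})$ of $E\partial_\theta\psi(X_1,\theta_0)$. By the contraction mapping theorem, it has exactly one root in the ball, and this root is within $O^*(s^{-(k+1)/2})$ of $\theta_k\{z(w)\}$. Let $f$ be the Taylor polynomial of degree $k$ of $\phi\circ\theta_k$ at zero. By (C3), uniformly over these $w$,
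\begin{equation}\label{ridge}
T(w)=f\{z(w)\}+O^*(N^{-2M-3}).
\end{equation}

{\it Step 2: the little fits find every relevant direction.} Put $z_a=z(Q^a)$. Since $s^2=o(N)$, the $Ks$ sampled records are distinct with probability tending to one. Hence $\sqrt sz_1,\ldots,\sqrt sz_K$ converge jointly in law to independent standard Gaussian vectors. By \eqref{ridge}, uniformly in $i$ and $a$,
\[
y_i^a=\nabla f(z_a)^\top(x_i-z_a)+O^*(N^{-M-1}).
\]
Let $v\in\mR^N$ satisfy $\sum_iv_i=0$, $\Omega^\top v=0$ and $\sum_i|v_i|\le3$. Then $v^\top y^a=0$, so that $\nabla f(z_a)^\top z(v)=O^*(N^{-M-1})$ for every $a$.

The function $\zeta\mapsto\nabla f(\zeta/\sqrt s)^\top z(v)$ is a polynomial of degree below $k$. Evaluation at $K$ independent Gaussian points is almost surely injective on such polynomials. Indeed, each new point almost surely lowers the dimension of a nonzero kernel. It follows that the smallest singular value of evaluation at the points $\sqrt sz_a$ has an $O_p(1)$ reciprocal. Therefore, uniformly in $v$,
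\begin{equation}\label{flat}
\sup_{|z|\le s^{-1/2}}|\nabla f(z)^\top z(v)|=O^*(N^{-M-1}).
\end{equation}

{\it Step 3: interpolation.} We have $z(p)=O_p(N^{-1/2})$, and $\Omega t/N$ has $\ell_1$ norm at most $|t|/\sqrt N$. Thus $z(p+\Omega t/N)=O^*(N^{-1/2})$ uniformly over $|t|\le\log^2N$. In particular, \eqref{ridge} holds on the interpolation grid. The function $t\mapsto f\{z(p+\Omega t/N)\}$ is a polynomial of degree at most $k$, and the grid is one of finitely many fixed grids. Hence
\begin{equation}\label{interp}
\pi(t)=f\{z(p+\Omega t/N)\}+O^*(N^{-2M-3})\qquad\mbox{uniformly over }|t|\le\log^2N .
\end{equation}

{\it Step 4: the bootstrap weights.} Let $t=N\Omega^\top(Q_N-p)$. Under $P^*$, each coordinate of $t$ is a sum of independent centered terms, bounded by one and with total variance one. By the inequalities of Bernstein and Hoeffding, the bounds
\[
|t|\le\log^2N,\qquad|z(Q_N)-z(p)|\le N^{-1/2}\log N\,\max_i|x_i|
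\]
hold outside an event of $P^*$-probability at most $N^{-M}$, for large $N$. When they hold, $v=Q_N-p-\Omega t/N$ satisfies the conditions of Step 2. Both $z(Q_N)$ and $z(p+\Omega t/N)$ are then $O^*(N^{-1/2})$, so they lie in the ball of radius $s^{-1/2}$. Their difference is $z(v)$. By \eqref{flat} and the mean value theorem, the values of $f$ at these two points differ by $O^*(N^{-M-1})$. Combining this with \eqref{ridge} and \eqref{interp} gives $\wh T(Q_N)-T(Q_N)=O^*(N^{-M-1})$, uniformly outside that event. \hfill$\Box$

\begin{center}{\bf\large REFERENCES}\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arias-Castro, E., Cand\`es, E. J., and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. {\it IEEE Transactions on Information Theory}, 59.
\item Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. {\it Statistica Sinica}, 7.
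\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a, Series A}, 50.
\item Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. {\it Proceedings of the Winter Simulation Conference}.
\item Chassagneux, J.-F., Szpruch, L., and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. {\it Annals of Applied Probability}, 32.
\item Davison, A. C., Hinkley, D. V., and Schechtman, E. (1986). Efficient bootstrap simulation. {\it Biometrika}, 73.
\item Efron, B. (1990). More efficient bootstrap computations. {\it Journal of the American Statistical Association}, 85.
\item Fornasier, M., Schnass, K., and Vyb\'iral, J. (2012). Learning functions of few arbitrary linear parameters in high dimensions. {\it Foundations of Computational Mathematics}, 12.
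\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. {\it Operations Research}, 56.
\item Giordano, R., Jordan, M. I., and Broderick, T. (2019). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.
\item Hall, P. (1992). {\it The Bootstrap and Edgeworth Expansion}. Springer.
\item He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.
\item Kleiner, A., Talwalkar, A., Sarkar, P., and Jordan, M. I. (2014). A scalable bootstrap for massive data. {\it Journal of the Royal Statistical Society, Series B}, 76.
\item Ma, Y., Leng, C., and Wang, H. (2024). Optimal subsampling bootstrap for massive data. {\it Journal of Business \& Economic Statistics}, 42. arXiv:2302.07533.
\item Ma, Y. and Wang, H. (2020). Hyperparameter selection for subsampling bootstraps. arXiv preprint.
\item McCullagh, P. (1987). {\it Tensor Methods in Statistics}. Chapman and Hall.
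\item Sengupta, S., Volgushev, S., and Shao, X. (2016). A subsampled double bootstrap for massive data. {\it Journal of the American Statistical Association}, 111.
\item Traub, J. F., Wasilkowski, G. W., and Wo\'zniakowski, H. (1988). {\it Information-Based Complexity}. Academic Press.
\item Wager, S., Hastie, T., and Efron, B. (2014). Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. {\it Journal of Machine Learning Research}, 15.
\end{list}}

\end{document}
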